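# Coalescence of Nodes in Networks Trained with Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine where the nodes of a wide univariate network go when they are trained by least squares on noisy data. For Gaussian networks, with probability tending to one, every local optimum has one of two forms: all $n$ nodes coincide, or all but at most one lie at the end points of the parameter interval. Both forms occur as global optima, and the limit law of the nodes depends neither on the signal nor on the noise level. For deterministic data, we show that the training problem can be solvable for all large $n$ only if the data are an entire function.

For logistic networks with trained biases and noise level $\delta$, every local optimum has, with high probability, $O(\log(n+1/\delta))$ distinct nodes. The order $\log(1/\delta)$ is sharp.

**Keywords:** ill-posed problems, network training, free nodes, best approximation, Gaussian noise.

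**AMS Subject Classification:** 41A30, 41A50, 60G15, 65J20.

## 1 Introduction

Let $\Omega=(-1,1)$ and $P=[a,b]$ with $a<b$. We study networks

$$g(x)=\sum_{i=1}^n c_i\,\phi(x;t_i),\qquad c_i\in\mathbf R,\quad t_i\in P. \tag{1.1}$$

Training with data $y$ means minimizing

$$E(g)=\|g\|^2-2\langle y,g\rangle \tag{1.2}$$

over both the weights $c_i$ and the nodes $t_i$. The norm is that of $L^2(\Omega)$, so $E(g)=\|y-g\|^2-\|y\|^2$ if $y\in L^2(\Omega)$.

Let $p_0,p_1,\dots$ be the orthonormal Legendre polynomials. As data we admit every series $y=\sum y_kp_k$ with polynomially bounded real coefficients. The pairing $\langle y,g\rangle$ is then defined for all $g$ analytic on $\overline\Omega$. Our noise model is

$$y=f+\delta\xi,\qquad \xi=\sum_{k\ge0}(k+1)^{-\alpha}\xi_kp_k, \tag{1.3}$$

where $f\in L^2(\Omega)$, $\delta>0$, $\alpha\ge0$, and the $\xi_k$ are independent standard normal variables. The case $\alpha=0$ is white noise. For $\alpha>1/2$ the noise is almost surely in $L^2(\Omega)$.

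Burger and Engl [3] analyzed training with fixed nodes as a regularization method. They observed that an extension to trained nodes requires an understanding of how the nodes depend on the noisy data. This suggests our question: *where do the trained nodes go?* One might expect them to fill $P$, as the convergence theory in [3] assumes of fixed nodes, or to gather near the features of $f$. We shall see that they collapse onto very few points. In the Gaussian case, these points are selected by the noise alone.

It is classical that nodes can collide, and that collisions are handled by adjoining derivatives of $\phi$ (cf. [2, 8], and [5] for recent algorithms). Hence best network approximations need not exist [6]. Nonexistence can occur for an open set of data [11], and examples with colliding Gaussian centres are analyzed in [4, 15]. Martinelli et al. [12] found numerically that merging neurons are common, and more common for rough targets. As far as we know, earlier results do not show that collisions become certain with growing width, count the surviving nodes, or classify all local optima. The closest analogue of our logarithmic bound is due to Polyanskiy and Wu [13], for maximum likelihood estimation of mixtures. Their argument uses positivity of the weights, which is absent here.

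Section 2 recalls the completed training problem. Sections 3 and 4 treat Gaussian networks with deterministic and random data, and Section 5 treats logistic networks. Constants $C,c>0$ depend only on $P$, $\alpha$ and the fixed scale $\sigma>0$ below, unless stated otherwise.

### 1.1 Gaussian Networks

The kernel $e^{-(x-t)^2/(2\sigma)}$ is the one used in the numerical examples of [3]. We drop a factor depending only on $t$, and rename $t/\sigma$ and $P/\sigma$ as $t$ and $P$. The kernel becomes

$$\phi(x;t)=w(x)e^{tx},\qquad w(x)=e^{-x^2/(2\sigma)}. \tag{1.4}$$

Call a configuration of nodes **merged** if all nodes are equal, and **split** if at most one node, counted with multiplicity, lies in $(a,b)$. Our main result, Theorem 4.2, says that with probability tending to one every local optimum is merged or split. The coincidences are exact, so at most three distinct nodes remain.

### 1.2 Logistic Networks

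For

$$\phi(x;t)=\frac1{1+e^{-(x-t)/\sigma}}, \tag{1.5}$$

Theorem 5.3 bounds the number of distinct nodes by $C\log(n+1+\|f\|/\delta)$, for every $f$, $n$ and $\delta$. Consequently, with high probability, training has no solution once $n$ exceeds a multiple of $\log(1/\delta)$. Proposition 5.4 shows that this order cannot be improved.

## 2 Training with Multiple Nodes

A *configuration* is a vector $T\in P^n$, also regarded as a multiset. We write $T+S$ and $T-S$ for the addition and removal of nodes. Let $V(T)$ be the span of the functions $\partial_t^j\phi(\cdot;t)$, where $t\in T$ and $j$ is less than the multiplicity of $t$. With $D=d/dx$, the kernels (1.4) and (1.5) give, respectively,

$$V(T)=\Big\{wv:\ \prod_i(D-t_i)v=0\Big\}, \tag{2.1}$$

$$V(T)=\Big\{\frac{Xp(X)}{q_T(X)}:\ \deg p<n\Big\},\qquad X=e^{x/\sigma},\quad q_T(X)=\prod_i(X+e^{t_i/\sigma}). \tag{2.2}$$

The divided differences $\phi[t_1,\dots,t_j]$, $j\le n$, form a basis of $V(T)$ that depends analytically on $T$. Let $Q_T$ be the orthogonal projection onto $V(T)$. It extends to all admissible data, and

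$$G(T):=\|Q_Ty\|^2=-\min_{g\in V(T)}E(g)$$

is analytic and symmetric in $T$.

We call $T$ *optimal*, or *locally optimal*, if it is a global, or local, maximizer of $G$ on $P^n$. In particular, every local minimizer of (1.2) with $n$ distinct nodes gives a locally optimal configuration. Let $k_n(y)$ be the largest number of distinct nodes in a locally optimal configuration.

The next two statements are of classical type (cf. [2, 8]).

**Lemma 2.1.** *Let $T$ be locally optimal and $y\notin V(T)$. Then:*

1. *$Q_Ty\notin V(T-t)$ for every $t\in T$.*
2. *$Q_{T+S}\,y=Q_Ty$ for every set $S$ of distinct nodes of $T$ in $(a,b)$.*

*Proof.* Put $g=Q_Ty$ and $r=y-g\ne0$. We claim that the real analytic function $\psi(s)=\langle r,\phi(\cdot;s)\rangle$ is not identically zero. Otherwise, expansion at $s=0$ in (1.4) shows that $r$ annihilates all $wx^j$. In (1.5), expansion at $s=+\infty$ shows that it annihilates all $X^j$ with $j\ge1$. In either case, linear combinations of these functions approximate each $p_k$ uniformly on a complex neighbourhood of $\overline\Omega$. This would give $r=0$.

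Suppose $g\in V(T-t)$, and choose $s\in P$ arbitrarily near $t$ with $\psi(s)\ne0$. The space $V(T-t+s)$ contains both $g$ and $\phi(\cdot;s)$. Hence $G(T-t+s)>G(T)$, a contradiction.

Now let $t\in(a,b)$ have multiplicity $m$. By the first assertion, $g=g_0+c\,\phi[t,\dots,t]$, with $m$ arguments, $g_0\in V(T-t)$ and $c\neq0$. Replacing the last argument by $s$ gives a function $g_s\in V(T-t+s)$, and $E(g_s)$ has a local minimum at $s=t$. Differentiation yields $\langle r,\partial_t^m\phi(\cdot;t)\rangle=0$. Thus $r$ annihilates $V(T+S)$. □

**Corollary 2.2.** *Suppose $y$ lies in no $V(T)$. The nodes of a minimizing sequence for (1.1), (1.2) accumulate only at optimal configurations. The infimum is attained if and only if some optimal configuration has $n$ distinct nodes. Otherwise $\max_i|c_i|\to\infty$ along every minimizing sequence.*

*Proof.* A network with nodes $T$ satisfies $E\ge-G(T)$, and equality is attainable if the nodes are distinct. Such configurations are dense, so $\inf E=-\max G$. This gives the first assertion and the sufficiency of distinct nodes. A minimizer with a repeated node $t$ would equal $Q_Ty$ and lie in $V(T-t)$, contrary to Lemma 2.1. Finally, a minimizing sequence with a bounded subsequence of weights would produce a minimizer. □

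The data (1.3) almost surely lie in no $V(T)$. Indeed, the Borel–Cantelli lemma gives $|y_k|\ge(k+1)^{-\alpha-2}$ for all large $k$, whereas analytic functions have geometrically decaying coefficients.

## 3 Asymptotics of Gaussian Networks

Throughout Sections 3 and 4 the kernel is (1.4). Write $\tau(T)=\frac1n\sum t_i$, and let $\mathcal P_n$ be the space of polynomials of degree less than $n$. We will show that $V(T)$ differs from $\mathcal P_n$ essentially only in degrees close to $n$, and to leading order only through $\tau(T)$.

Define the integration operator $J$ by

$$Jp_k=\beta_{k+1}p_{k+1}-\beta_kp_{k-1},\qquad \beta_0=0,\quad \beta_k=(4k^2-1)^{-1/2}\quad(k\ge1).$$

It is bounded and skew-adjoint, and $DJ=I$. Let $J_n$ be obtained by replacing $\beta_k$ with $0$ for $k\le n/2$.

We use the Banach algebra $\mathcal A$ of operators whose Legendre matrices satisfy

$$\|M\|_{\mathcal A}=\sum_{d\in\mathbf Z}2^{|d|}\sup_{j-k=d}|M_{jk}|<\infty .$$

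This norm dominates the operator norm and is invariant under taking adjoints. We have $\|J_n\|_{\mathcal A}\le8/n$. Multiplication by $x$ is bounded and tridiagonal, so multiplication by $w^{\pm1}$ belongs to $\mathcal A$.

Put $N_T=\prod_i(I-t_iJ)$. Each factor has an inverse of operator norm at most one. On smooth functions $D^nN_T=\prod_i(D-t_i)$. Therefore (2.1) and a dimension count give

$$V(T)=wN_T^{-1}\mathcal P_n,\qquad V(T)^\perp=w^{-1}N_T^*\mathcal P_n^\perp. \tag{3.1}$$

**Lemma 3.1.** *For large $n$ and $T\in P^n$ there are invertible operators $M_T$ such that $V(T)^\perp=M_T\mathcal P_n^\perp$ and, uniformly in $T$,*

$$\|M_T-w^{-1}\exp(\tau(T)nJ_n)\|_{\mathcal A}\to0. \tag{3.2}$$

*Moreover,*

$$\|Q_Tp_{n+j}\|\le C2^{-j}\quad(j\ge0),\qquad \|(I-Q_T)p_{n-j}\|\le C2^{-j}\quad(0\le j\le n). \tag{3.3}$$

*Proof.* Let $\Pi_m$ be the projection onto $\mathcal P_m^\perp$, and let $\gamma=\max(|a|,|b|)$. The elementary symmetric functions of $T$ satisfy $|e_j|\le\binom nj\gamma^j$. Set

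$$L_T=\prod_i(I+t_iJ_n),\qquad F_T=(N_T^*-L_T)\Pi_n=\sum_{j=0}^ne_j(J^j-J_n^j)\Pi_n .$$

The terms with $j\le n/2$ vanish. Since $J$ maps $\mathcal P_m^\perp$ into $\mathcal P_{m-1}^\perp$ and $\|J\Pi_m\|_{\mathcal A}\le4/m$, we have $\|J^j\Pi_n\|_{\mathcal A}\le4^j(n-j)!/n!$. Hence

$$\|F_T\|_{\mathcal A}\le2\sum_{j>n/2}\frac{(8\gamma)^j}{j!}\to0 .$$

Define $M_T=w^{-1}(L_T+F_T)$. It agrees with $w^{-1}N_T^*$ on $\mathcal P_n^\perp$. Taking logarithms gives $L_T=\exp(\tau(T)nJ_n+O(1/n))$ in $\mathcal A$, which proves (3.2). By a Neumann series, $M_T$ and $M_T^{-1}$ are uniformly bounded in $\mathcal A$ for large $n$.

Every unit vector $v\in V(T)$ is therefore of the form $(M_T^*)^{-1}u$ with $u\in\mathcal P_n$ and $\|u\|\le C$. Thus

$$|\langle v,p_{n+j}\rangle|\le C\sum_{k<n}2^{-(n+j-k)}\le C2^{-j}.$$

This is the first bound in (3.3). The second follows in the same way from $V(T)^\perp=M_T\mathcal P_n^\perp$. □

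The same proof works with any $\rho\ge2$ in place of the base $2$, with constants depending also on $\rho$.

Next we take a limit around degree $n$, as is done with right limits of Jacobi matrices (cf. [10]). Identify $p_{n+j}$ with $z^j$ in the space of square-summable real Laurent series on $|z|=1$. Operators are extended by zero on the $z^j$ with $j<-n$. Put

$$\Lambda(z)=\frac{z-z^{-1}}2,\qquad \theta_\tau(z)=\exp\Big(\tau\Lambda(z)-\frac{z^2-z^{-2}}{8\sigma}\Big).$$

Since $|\theta_\tau|=1$ on the circle, the functions $\theta_\tau z^k$, $k\in\mathbf Z$, form an orthonormal basis.

**Lemma 3.2.** *If $n\to\infty$ and $\tau(T)\to\tau$, then $Q_T$ converges strongly to the projection onto the closed span of $\{\theta_\tau z^k:k<0\}$.*

*Proof.* The operators $nJ_n$ and multiplication by $x$ are uniformly bounded. They converge strongly to multiplication by $\Lambda$ and $(z+z^{-1})/2$, respectively. By (3.2), $M_T$ and $(M_T^*)^{-1}$ converge strongly to multiplication by $m$ and $1/\overline m$, where

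$$m=\exp\Big(\frac{(z+z^{-1})^2}{8\sigma}+\tau\Lambda\Big)=\theta_\tau\, e^{(z^2+1)/(4\sigma)}.$$

Let $H$ be the closed span of the $z^k$ with $k\ge0$. Then $mH=\theta_\tau H$, and each vector in this space is a limit of vectors in $V(T)^\perp$. Each vector in its orthogonal complement $H^\perp/\overline m$ is a limit of vectors in $V(T)$. The assertion follows. □

For a real sequence $\zeta=(\zeta_j)_{j\in\mathbf Z}$ of at most exponential growth, define

$$Y_k(\tau)=\sum_j\zeta_j\,[z^j](\theta_\tau z^k),\qquad A=Y_{-1}Y_0,\qquad B=Y_{-2}Y_0+Y_{-1}Y_1, \tag{3.4}$$

where $[z^j]$ extracts a Laurent coefficient. Given $y$, let $A_n,B_n$ be the functions obtained from $\zeta_j=y_{n+j}$, with $y_k=0$ for $k<0$. Set

$$|y|_n=\sup_j2^{-|j|/4}|y_{n+j}| .$$

We need two variations of $T$. For $S=\{t_i\}$, let $\partial_S=\partial/\partial t_i$. For $S=\{t_i,t_j\}$ with $i\ne j$, replace these two nodes by the roots $s$ of

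$$(s-t_i)(s-t_j)=h,$$

and let $\partial_S$ be the derivative at $h=0$. Positive $h$ moves the nodes apart and preserves their sum. By symmetry, $Q_T$ and $G$ are analytic in $h$, even if $t_i=t_j$.

**Proposition 3.3.** *There is a sequence $\kappa_n\to0$ such that, for all large $n$, all $y$, all $T\in P^n$ and $S\subset T$,*

$$\begin{aligned}|n\,\partial_SG(T)-A_n(\tau(T))|&\le\kappa_n|y|_n^2&&\text{if }|S|=1,\\ |2n^2\partial_SG(T)-B_n(\tau(T))|&\le\kappa_n|y|_n^2&&\text{if }|S|=2.\end{aligned} \tag{3.5}$$

*Proof.* Let $\nu=|S|$, and put

$$R_s=wJ(I-sJ)^{-1}w^{-1},\qquad R_S=\prod_{s\in S}R_s,\qquad W=wN_T^{-1}.$$

The second variation replaces $(I-t_iJ)(I-t_jJ)$ by $(I-t_iJ)(I-t_jJ)-hJ^2$. Thus $(\partial_SW)W^{-1}=R_S$ for both variations. Differentiating $Q_TWu=Wu$ for $u\in\mathcal P_n$, and then $Q_T^2=Q_T$, gives $\partial_SQ_T=K+K^*$ with $K=(I-Q_T)R_SQ_T$. Hence

$$\partial_SG(T)=2\langle y,Ky\rangle. \tag{3.6}$$

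This identity extends from $L^2$ to all admissible data by truncation, because the basis functions and their parameter derivatives are entire in $x$.

Since $(D-s)J(I-sJ)^{-1}=I$, we have $R_sV(T')\subset V(T'+s)$ for every $T'$. Consequently, with $\Delta=Q_{T+S}-Q_{T-S}$,

$$K=(I-Q_T)R_S(Q_T-Q_{T-S})=\Delta K\Delta. \tag{3.7}$$

By (3.3),

$$\|\Delta p_{n+j}\|\le C2^{-|j|}. \tag{3.8}$$

Let $v$ be a unit vector in the range of $\Delta$, and let $u=w^{-1}v$. From (3.8) and $w^{-1}\in\mathcal A$ we get $|u_{n+j}|\le C2^{-|j|}$. For $\mu\le3$ it follows that $\|(J^\mu-J_n^\mu)u\|=O(2^{-n/2})$, and hence that $\|J^\mu u\|=O(n^{-\mu})$. The identity $(I-sJ)^{-1}=I+s(I-sJ)^{-1}J$ now gives

$$R_Sv=wJ_n^\nu u+O(n^{-\nu-1}).$$

Thus, in operator norm,

$$n^\nu K=(I-Q_T)\,w(nJ_n)^\nu w^{-1}\,(Q_T-Q_{T-S})+O(1/n). \tag{3.9}$$

In particular $\|n^\nu K\|\le C$.

Consider a sequence with $n\to\infty$ and $\tau(T)\to\tau$. The middle factor in (3.9) converges strongly to $\Lambda^\nu$. By Lemma 3.2, applied to both $T$ and $T-S$, the last factor converges to the projection onto the span of $\theta_\tau z^k$, $-\nu\le k<0$. Hence $n^\nu K$ converges strongly to the operator $K_\tau$ given by

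$$K_\tau(\theta_\tau z^k)=\begin{cases}2^{-\nu}\theta_\tau z^{k+\nu},&-\nu\le k<0,\\0,&\text{otherwise.}\end{cases}$$

Its quadratic form at $\zeta$ is $A(\tau)/2$ for $\nu=1$ and $B(\tau)/4$ for $\nu=2$.

In the basis $(z^j)$, the entries of $n^\nu K$ are bounded by $C2^{-|j|-|k|}$, by (3.7) and (3.8). The same holds for $K_{\tau(T)}$, since $\theta_\tau$ is holomorphic for $z\neq0$. Dominated convergence gives

$$\sum_{j,k}2^{(|j|+|k|)/4}\big|(n^\nu K-K_{\tau(T)})_{jk}\big|\to0 .$$

Every sequence of configurations has a subsequence along which the means converge. This convergence is therefore uniform in $T$ and $S$, and (3.5) follows from (3.6). □

**Corollary 3.4.** *Let $n$ be large, let $T$ be locally optimal, and put $\tau=\tau(T)$ and $e=\kappa_n|y|_n^2$.*

1. *If $|A_n(\tau)|>e$, all nodes lie at the same end point of $P$.*
2. *If $B_n(\tau)<-e$, then $T$ is merged.*
3. *If $B_n(\tau)>e$, then $T$ is split.*

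*Proof.* In the first case all partial derivatives of $G$ have the same nonzero sign. In the second, moving any two different nodes towards each other increases $G$. In the third, moving any two interior nodes apart increases $G$. □

**Example 3.5 (A step function).** Let $y$ be the indicator function of $(-1,\cos\vartheta)$, where $0<\vartheta<\pi$. Then $y_k=(Jp_k)(\cos\vartheta)$ for $k\ge1$. Laplace's formula [14, Theorem 8.21.2] states that

$$p_k(\cos\vartheta)=\Big(\frac2{\pi\sin\vartheta}\Big)^{1/2}\cos\big((k+\tfrac12)\vartheta-\tfrac\pi4\big)+O(1/k).$$

It gives $y_k=c_0k^{-1}\cos(k\vartheta+\chi_0)+O(k^{-2})$ with $c_0\ne0$. Multiply the data by $n/c_0$, which does not change the local optima. Then $|y|_n=O(1)$ and, for fixed $k$, $Y_k(\tau)=\cos(k\vartheta+\chi)+o(1)$ uniformly in $\tau$, with a phase $\chi=\chi(n,\tau)$. Therefore

$$B_n=2A_n\cos\vartheta-\sin^2\vartheta+o(1).$$

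At each $\tau$, either $|A_n|\ge\frac14\sin^2\vartheta$ or $B_n\le-\frac12\sin^2\vartheta+o(1)$. So *for all large $n$, every local optimum places all $n$ Gaussians at a single point.*

A weaker form of coalescence holds for all data that are not entire.

**Theorem 3.6.** *If $y$ is not the restriction of an entire function, then $\liminf_nk_n(y)<\infty$, and the training problem has no solution for infinitely many $n$. If $y$ is not analytic on $\overline\Omega$, then $\liminf_nk_n(y)\le C$ with $C$ independent of $y$.*

*Proof.* We use a version of Pólya peaks. There is $\rho\ge2$ for which $\rho^{k/4}|y_k|$ is unbounded, and $\rho=2$ will do if $y$ is not analytic on $\overline\Omega$. Call $m$ a *peak* if $|y_k|\le\rho^{|k-m|/4}|y_m|$ for all $k$. For each $l$, a maximizer $m$ of $\rho^{-|m-l|/4}|y_m|$ is a peak and satisfies $|y_l|\le\rho^{-|m-l|/4}|y_m|$. By the choice of $\rho$, there are infinitely many peaks.

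Fix $L$, take a large peak $m$, and put $n=m-L$. Suppose a locally optimal $T\in P^n$ contains a set $S$ of $2L$ distinct interior nodes. By Lemma 2.1, $\Delta=Q_{T+S}-Q_T$ annihilates $y$. Hence $y_m=\langle y,d\rangle$ for $d=p_m-\Delta p_m$.

By (3.3) with base $\rho$, we have $\|d\|\le C_\rho\rho^{-L}$. For $|j|>L$ we also have $|d_{m+j}|\le\|\Delta p_{m+j}\|\le C_\rho\rho^{L-|j|}$. Together these give $|d_{m+j}|\le C_\rho\rho^{-(L+|j|)/3}$ for all $j$. Thus

$$0<|y_m|\le C_\rho\,\rho^{-L/3}\sum_j\rho^{-|j|/12}\,|y_m| .$$

This is impossible if $L=L(\rho)$ is large enough. Hence $k_n(y)\le2L+1$, and Corollary 2.2 applies. □

## 4 Gaussian Networks with Noisy Data

In this section $Y_k$, $A$ and $B$ are formed as in (3.4) from independent standard normal variables $\zeta_j$. For fixed $\tau$, the $Y_k(\tau)$ are independent and standard normal. More generally,

$$\mathbb E\,Y_k(\tau)Y_l(\tau')=[z^{l-k}]\,e^{(\tau-\tau')\Lambda}=\mathsf J_{l-k}(\tau-\tau'),$$

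where $\mathsf J_m$ is the Bessel function. The process is thus stationary and has no free parameters. Put

$$\Gamma(\tau)=\int_a^\tau A(s)\,ds.$$

**Lemma 4.1.** *Almost surely, $A$ and $B$ have no common zero in $P$, and $\Gamma$ has a unique maximizer $\tau^*$ on $P$. For every nonempty open interval $I\subset P$, both events $\{\tau^*\in I,\ B(\tau^*)<0\}$ and $\{\tau^*\in I,\ B(\tau^*)>0\}$ have positive probability.*

*Proof.* If $A=B=0$ at some point, then two consecutive members of $Y_{-2},\dots,Y_1$ vanish there. We exclude this by Bulinskaya's argument (cf. [1]). Suppose $(Y_k,Y_{k+1})$ has a zero and has derivative bounded by $L$. Then it has length at most $CL/m$ at one of $m$ equally spaced points of $P$. This has probability $O(L^2/m)$. Let first $m$ and then $L$ tend to infinity.

For the other assertions we use the following fact. If $u,v$ are distributions supported in $P$, acting on the variable $s$, then

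$$u(\theta_sz^{-1})+v(\theta_s)=0\ \text{ for all }z\ne0\quad\Longrightarrow\quad u=v=0. \tag{4.1}$$

Indeed, the hypothesis says that $z^{-1}u(e^{s\Lambda})+v(e^{s\Lambda})=0$. Replacing $z$ by $-1/z$ leaves $\Lambda$ unchanged. For $z>0$, the two resulting equations show that both Laplace transforms vanish on $\mathbf R$.

For uniqueness we differentiate the maximum, in the spirit of [9]. Each $\Gamma(\tau)$ is quadratic in $\zeta_j$, with coefficients continuous in $\tau$. Hence $\max\Gamma$ is locally Lipschitz in each $\zeta_j$. By Fubini's theorem, all its partial derivatives exist almost surely. They then equal $\partial\Gamma(\tau)/\partial\zeta_j$ at every maximizer $\tau$. Two maximizers $\tau<\tau'$ would therefore make all Laurent coefficients of

$$\int_\tau^{\tau'}\big(Y_0(s)\,\theta_sz^{-1}+Y_{-1}(s)\,\theta_s\big)\,ds$$

vanish. By (4.1), $Y_0=Y_{-1}=0$ on $[\tau,\tau']$, which has been excluded.

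By (4.1) and the Hahn–Banach theorem, finitely supported sequences $\zeta$ produce a dense set of pairs $(Y_{-1},Y_0)$ in $C^1(P)^2$. The random series converges in this space and has independent terms, so its law has full support. From $2Y_k'=Y_{k+1}-Y_{k-1}$ we get

$$B=Y_{-1}^2+Y_0^2+2(Y_{-1}Y_0'-Y_0Y_{-1}').$$

Fix $\tau_0\in I$. For both pairs $(1,\tau_0-\tau)$ and $(\tau_0-\tau,1)$, the unique maximizer of $\Gamma$ is $\tau_0$. The values of $B(\tau_0)$ are $-1$ and $3$, respectively. Small $C^1$ neighbourhoods of these pairs give the two events. □

We measure the influence of the signal by

$$d_n(f)=\sup\{\|(Q_{T+S}-Q_{T-S})f\|:\ T\in P^n,\ S\subset T,\ |S|\le2\}.$$

**Theorem 4.2 (Location of the Trained Nodes).** *Let $y$ be given by (1.3), let $n\to\infty$, and allow $\delta$ to depend on $n$. Assume that*

$$d_n(f)=o(\delta n^{-\alpha}). \tag{4.2}$$

1. *With probability tending to one, every locally optimal configuration is merged or split. In particular, $k_n(y)\le3$, the training problem has no solution, and the weights diverge along every minimizing sequence.*
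2. *Let $\boldsymbol\delta_t$ denote the unit mass at $t$. For any measurable choice of optimal configurations, $\frac1n\sum_i\boldsymbol\delta_{t_i}$ converges in distribution to*

$$\mu^*=\begin{cases}\boldsymbol\delta_{\tau^*},&B(\tau^*)<0,\\[1mm] \dfrac{b-\tau^*}{b-a}\,\boldsymbol\delta_a+\dfrac{\tau^*-a}{b-a}\,\boldsymbol\delta_b,&B(\tau^*)\ge0.\end{cases}$$

*Both alternatives occur with positive probability with $\tau^*\in(a,b)$.*

*Proof.* Divide the data by $\delta n^{-\alpha}$. By (3.8), $\|\Delta(n^\alpha\xi)\|\le C|n^\alpha\xi|_n$. Hence (3.6), (3.7), (4.2) and the bound $\|n^\nu K\|\le C$ show that the signal changes $n^\nu\partial_SG$ by $o(1)(1+|n^\alpha\xi|_n)$, uniformly in $T$ and $S$.

The assertions concern only the law of the data for each $n$. We may therefore couple the problems by taking $\xi_{n+j}=\zeta_j$ for $j\ge-n$. The factors $(n/(n+j+1))^\alpha$ tend to one and are at most $(1+|j|)^\alpha$. Almost surely, then, the shifted coefficients of $n^\alpha\xi$ converge to $\zeta$ in the supremum norm with weight $2^{-|j|/4}$. Proposition 3.3 gives, almost surely and uniformly,

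$$n\,\partial_SG=A(\tau(T))+o(1)\quad(|S|=1),\qquad 2n^2\partial_SG=B(\tau(T))+o(1)\quad(|S|=2). \tag{4.3}$$

By Lemma 4.1, $\min_P(|A|+|B|)>0$. For large $n$, one of the three sign arguments in Corollary 3.4 therefore applies to every locally optimal $T$. Together with Corollary 2.2, this proves the first assertion.

Integrating the first formula in (4.3) along the segment from $(a,\dots,a)$ to $T$ yields, uniformly in $T$,

$$G(T)-G(a,\dots,a)=\Gamma(\tau(T))+o(1). \tag{4.4}$$

Thus the means of optimal configurations converge to $\tau^*$. If $\tau^*$ is an end point, this already forces convergence to $\boldsymbol\delta_{\tau^*}=\mu^*$. Otherwise $A(\tau^*)=0$, and so $B(\tau^*)\ne0$. By (4.3), optimal configurations are eventually merged if $B(\tau^*)<0$ and split if $B(\tau^*)>0$. In both cases the limiting mean determines the limiting measure. □

Condition (4.2) says that the network is wide enough for additional nodes to fit mainly noise. By (3.8), $d_n(f)\le C\sum_j2^{-|j|}|f_{n+j}|$. For fixed $\delta$, the condition therefore holds whenever $f_k=o(k^{-\alpha})$. *For white noise it holds for every $f\in L^2(\Omega)$.*

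Suppose instead that $f$ satisfies the source condition $f=\int_P\phi(\cdot;t)h(t)\,dt$ of [3]. Polynomial interpolation in $t$ at the nodes of $T-S$ gives $d_n(f)\le C^n\|h\|_{L^2(P)}/n!$. As $\delta\to0$, the theorem then applies as soon as

$$n\ge(1+\varepsilon)\frac{\log(1/\delta)}{\log\log(1/\delta)}$$

for a fixed $\varepsilon>0$.

Formula (4.4) also measures the benefit of training the nodes. Compared with any other configuration, the optimal one lowers (1.2) by only $O(\delta^2n^{-2\alpha})$ in probability. This is the size of a single squared noise coefficient.

## 5 Logistic Networks with Noisy Data

Now let $\phi$ be given by (1.5). By Lemma 2.1, each distinct interior node imposes one linear condition on the data. We show that there are too few essentially different spaces $V(T)$ for many such conditions to hold at once. Put

$$\|v\|_\pm^2=\sum_k(k+1)^{\pm2}v_k^2,$$

so that $|\langle y,v\rangle|\le\|y\|_-\|v\|_+$ and $\mathbb E\|\xi\|_-^2<2$.

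**Lemma 5.1.** *If $T\in P^m$ and $v\in V(T)$ has norm one, then*

$$\|v\|_+\le Cm^3,\qquad \operatorname{Var}\langle\xi,v\rangle\ge(Cm^3)^{-2\alpha}.$$

*Proof.* The logarithmic derivative of $X/q_T(X)$ is bounded by $Cm$ on $\Omega$. This function therefore varies by a bounded factor on each of $m$ equal subintervals. On their images in the variable $X$, apply the $L^2$ Markov inequality [7],

$$\|p'\|_{L^2(I)}\le Cm^2|I|^{-1}\|p\|_{L^2(I)}\qquad(\deg p<m),$$

to the polynomial in (2.2). Summing over the subintervals gives $\|v'\|\le Cm^3$. The first bound follows because $\sum k(k+1)v_k^2=\int(1-x^2)|v'|^2\,dx$. By Jensen's inequality, $\sum(k+1)^{-2\alpha}v_k^2\ge\|v\|_+^{-2\alpha}$, which gives the second. □

**Lemma 5.2.** *For $0<\varepsilon\le1/2$, the set $P^m$ can be partitioned into at most $\exp(C\log^2(m/\varepsilon))$ cells such that $\|Q_T-Q_{T'}\|\le4\varepsilon$ within each cell.*

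*Proof.* Let $\lambda$ be the midpoint of $[e^{a/\sigma},e^{b/\sigma}]$, and put $\mu_j(T)=\sum_i(1-e^{t_i/\sigma}/\lambda)^j$. Then $|\mu_j|\le m\kappa^j$ for a constant $\kappa<1$, and

$$\log q_T(X)=m\log(X+\lambda)-\sum_{j\ge1}\frac{\mu_j(T)}j\Big(\frac\lambda{X+\lambda}\Big)^j .$$

Choose $1\le\ell\le C\log(m/\varepsilon)$ with $m\sum_{j>\ell}\kappa^j\le\varepsilon/4$. Define the cells by recording $\mu_1,\dots,\mu_\ell$ to accuracy $\varepsilon/(2\ell)$. There are at most $(1+4m\ell/\varepsilon)^\ell$ cells, and within each of them $|\log(q_T/q_{T'})|\le\varepsilon$.

Since $V(T')=(q_T/q_{T'})V(T)$, every unit vector of either space is within $2\varepsilon$ of the other space. Now use $Q_T-Q_{T'}=Q_T(I-Q_{T'})-(I-Q_T)Q_{T'}$. □

**Theorem 5.3 (Number of Distinct Nodes).** *Let $y$ be given by (1.3), with arbitrary $f\in L^2(\Omega)$ and $\delta>0$, and put $N=n+1+\|f\|/\delta$. With probability at least $1-3N^{-2}$,*

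$$k_n(y)\le C\log N .$$

*For fixed $f$ and $\delta$, almost surely, $k_n(y)=O(\log n)$ and the training problem is solvable for only finitely many $n$.*

*Proof.* By scaling we may take $\delta=1$. Outside an event of probability $2N^{-2}$ we have $\|\xi\|_-\le N$, and hence $\|y\|_-\le2N$. Let $T,T'\in P^m$, $m\le2n$, belong to the same cell. The self-adjoint operator $Q_T-Q_{T'}$ has its range in $V(T+T')$. Lemmas 5.1 and 5.2 therefore give

$$\|(Q_T-Q_{T'})y\|=\sup_{\|v\|=1}|\langle y,(Q_T-Q_{T'})v\rangle|\le CN^4\varepsilon. \tag{5.1}$$

Fix $k\le n$. Classify all pairs $(T,S)\in P^n\times P^k$ by the cells containing $T$ and $T+S$. From each nonempty class choose one pair, independently of the data, and form the rank $k$ projection $\Delta=Q_{T+S}-Q_T$.

If some local optimum has $k$ distinct interior nodes, then Lemma 2.1 and (5.1) show that one of the chosen projections satisfies

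$$\|\Delta y\|\le CN^4\varepsilon. \tag{5.2}$$

For fixed $\Delta$, the vector $\Delta y$ is Gaussian in dimension $k$, with covariance at least $(CN^3)^{-2\alpha}I$. Bounding its density shows that (5.2) has probability at most $(CN^{4+3\alpha}\varepsilon)^k$, whatever its mean.

Take $\varepsilon=N^{-C_1}$, with $C_1$ so large that this probability is at most $N^{-k}$. There are then at most $\exp(C_2\log^2N)$ classes. For $k=\lceil C_2\log N\rceil+2$, the union bound is at most $N^{-2}$. If this $k$ exceeds $n$, there is nothing to prove. Adding the two end points gives the bound on $k_n(y)$.

The last assertion follows from the Borel–Cantelli lemma and Corollary 2.2. □

**Proposition 5.4 (Sharpness).** *There is $c>0$ with the following property. For every $n$ there is an $f$ with $\|f\|\le\sqrt2$ such that, whenever $n\le c\log(1/\delta)$, all optimal configurations have $n$ distinct nodes with probability at least $1-2\delta$.*

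*Proof.* Divide $[-e^{b/\sigma},-e^{a/\sigma}]$ into $n$ equal intervals, with midpoints $z_1,\dots,z_n$. Put

$$q(X)=\prod_j(X-z_j),\qquad f=\frac{Xq'(X)}{n\,q(X)} .$$

Thus $f$ is an average of $n$ logistic units. Since the points are equally spaced, $|q'(z_j)|\ge C^{-n}$, and $|q|\ge C^{-n}$ at the $n+1$ division points.

Let $T\in P^n$ have a repeated node. Then $q_T$ cannot have the strict sign of $q$ at all division points, since it would then have $n$ distinct zeros. So $|q_T-q|\ge C^{-n}$ at one of these points. The polynomial $q_T-q$ has degree less than $n$, and Lagrange interpolation at the $z_j$ has norm at most $C^n$ on the interval. After enlarging $C$, it follows that $|q_T(z_j)|\ge C^{-n}$ for some $j$.

For $g\in V(T)$ write $f-g=Xp(X)/(q(X)q_T(X))$, with $\deg p<2n$. Then

$$|p(z_j)|=\frac{|q'(z_j)\,q_T(z_j)|}n\ge C^{-n}.$$

Expanding $p$ in the Legendre polynomials of $[e^{-1/\sigma},e^{1/\sigma}]$ shows that $|p(z_j)|\le C^n\|p(X)\|$. Also $qq_T\le C^n$ on this interval. Hence $\|f-g\|\ge C^{-n}$.

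On the other hand, let $T$ be optimal and $g=Q_Ty$. Then $E(g)\le E(f)$, which means $\|g-f\|^2\le2\delta\langle\xi,g-f\rangle$. Lemma 5.1 gives $\|g-f\|\le C\delta n^3\|\xi\|_-$. With probability at least $1-2\delta$, this is at most $Cn^3\delta^{1/2}$. For small $c$, the two bounds exclude a repeated node. □

## 6 Extensions

Theorem 5.3 also holds for scattered data. Take $M>2n$ distinct sample points in $\Omega$, independent normal errors of variance $\delta^2$, and the Euclidean norm on $\mathbf R^M$. Put $N=M+\|f\|/\delta$.

- The sampled spaces $V(T)$ have dimension $|T|$ for $|T|\le2n$, and those with $|T|=n$ cover only a null set.
- Lemma 2.1 holds because $\sum_jr_jX_j/(X_j+\lambda)$ vanishes identically in $\lambda$ only if $r=0$.
- The proof of Lemma 5.2 is unchanged.
- Lemma 5.1 is not needed, since the normalized noise has identity covariance and has norm at most $N^2$ outside an event of probability $N^{-3}$.

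The same union bound therefore gives at most $C\log N$ distinct nodes, for every choice of the sample points.

Our results concern one input variable, a fixed scale $\sigma$ and the $L^2$ loss, which is the case $s=0$ of [3]. We do not treat Sobolev losses, trained scales, or the behaviour of a particular training algorithm. Theorem 4.2 is asymptotic, and the width at which it takes effect may be large when $\sigma$ is small. For logistic networks we have proved sharpness in $\delta$ only. It remains open whether $k_n(y)$ actually grows like $\log n$ at a fixed noise level.

## References

[1] J.-M. Azaïs, M. Wschebor, *Level Sets and Extrema of Random Processes and Fields* (Wiley, Hoboken, 2009).

[2] D. Braess, *Nonlinear Approximation Theory* (Springer, Berlin, 1986).

[3] M. Burger, H.W. Engl, *Training neural networks with noisy data as an ill-posed problem*, Adv. Comput. Math. **13** (2000), 335–354.

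[4] D. Fernández, *Singular parameters and missing limits in neural PDE solvers*, arXiv:2610.06770 (2026).

[5] D. Fernández, E. Zuazua, *Adaptive Gaussian approximation of elliptic problems*, arXiv:2612.04331 (2026).

[6] F. Girosi, T. Poggio, *Networks and the best approximation property*, Biol. Cybern. **63** (1990), 169–176.

[7] E. Hille, G. Szegő, J.D. Tamarkin, *On some generalizations of a theorem of A. Markoff*, Duke Math. J. **3** (1937), 729–739.

[8] D.W. Kammler, *Characterization of best approximations by sums of exponentials*, J. Approx. Theory **9** (1973), 173–191.

[9] J. Kim, D. Pollard, *Cube root asymptotics*, Ann. Statist. **18** (1990), 191–219.

[10] Y. Last, B. Simon, *Eigenfunctions, transfer matrices, and absolutely continuous spectrum of one-dimensional Schrödinger operators*, Invent. Math. **135** (1999), 329–367.

[11] L.-H. Lim, M. Michałek, Y. Qi, *Best $k$-layer neural network approximations*, Constr. Approx. **55** (2022); arXiv:1907.01507.

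[12] F. Martinelli, A. van Meegen, B. Şimşek, W. Gerstner, J. Brea, *Flat channels to infinity in neural loss landscapes*, NeurIPS 2025; arXiv:2506.14951.

[13] Y. Polyanskiy, Y. Wu, *Self-regularizing property of nonparametric maximum likelihood estimator in mixture models*, arXiv:2008.08244 (2020).

[14] G. Szegő, *Orthogonal Polynomials* (4th Edition, AMS, Providence, 1975).

[15] E. Zuazua, *The coercivity gap in neural PDE solvers: parameter escape and functional convergence*, arXiv:2606.04018 (2026).
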